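\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\mc}{\mathcal}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\sep}{\operatorname{sep}}

\title{Any-Subgroup Equivariant Networks at Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetry breaking lets one permutation-equivariant network serve many groups $G\le S_n$: the network receives, next to its data, a hypergraph of order $K$ that records the orbits of $G$. Goel et al.\ introduced this model, the Any-Subgroup Equivariant Network (ASEN). They proved that for $K=2$ it simulates equivariant MLPs of order $1$, and left higher orders open. We settle this question. For every $G$ and $k$, equivariant MLPs of order $k$ approximate exactly the same maps as ASEN with $K=2k$ and message passing between $k$-tuples. All three resources in this simulation are optimal in the worst case. No base model works with $K<2k$. Storing shorter tuples forces hyperedges of size $\Omega_k(n)$. With hyperedges of bounded size, $\Omega(n^k)$ nodes are needed even if arbitrary virtual nodes are allowed. More generally, we determine all simulations between higher-order message-passing ASENs. One architecture simulates another for all groups if and only if its hypergraph has at least the same order and its message pattern folds onto the other's. The simulation is then exact, layer by layer. Otherwise it fails at every depth and width, already for a transitive group.
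\end{abstract}

\section{Introduction}

A standard way to build a network with permutation symmetry $G\le S_n$ is to tie the weights of a multilayer perceptron along the orbits of $G$ \citep{rsp17,maron19a}. The result is an equivariant MLP, or $G$-MLP. Its power depends on its \emph{order}, the largest order of a tensor in any of its layers. Order $1$ is often insufficient, and some groups need order linear in $n$ for universality \citep{maron19a}.

\citet{goel26} proposed a more flexible design, the Any-Subgroup Equivariant Network (ASEN). Its base model is $S_n$-equivariant, and the subgroup enters only through an auxiliary hypergraph of order $K$. Their simulation theorem \citep[Thm.~1]{goel26} states that ASEN with $K=2$ and a message-passing neural network (MPNN) as base approximates every $G$-MLP of order $1$. They leave the relation between the two models at higher orders as an open problem. Their universality theorem \citep[Thm.~2]{goel26} does not answer it, since it assumes a universal base model.

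In this work, we answer the question in both directions. The answer depends on more than $K$. It also depends on the \emph{pattern} of the base model, which lists the parts of a hyperedge whose states a message can read and update. Ordinary hypergraph networks store states on single nodes, and for some groups they need hyperedges of linear size to match $G$-MLPs of order $2$. A pattern with two disjoint parts of size $k$ matches order $k$ exactly. We compare all patterns with one another, and $G$-MLPs appear as one case. Our contributions are as follows:
\begin{itemize}
\item We give a finite combinatorial criterion that is necessary and sufficient for one message-passing ASEN to simulate another for all groups (Theorem~\ref{thm:compare}).
\item We extend the simulation theorem to every order and turn it into an equality (Theorem~\ref{thm:equal}). For every pattern, we then find exactly which orders of $G$-MLP it simulates and which orders simulate it (Corollary~\ref{cor:thresholds}).
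\item We prove tight lower bounds on the cost of the simulation (Theorem~\ref{thm:cost}). In particular, the worst-case number of nodes that a plain MPNN needs to simulate order $k$ is $\Theta_k(n^k)$.
\end{itemize}

\section{Related Work}

\paragraph{Subgroup Equivariance}
The orbit description of equivariant linear maps appears in \citet{rsp17}. Universality of $G$-MLPs of high order was proved by \citet{maron19a} and \citet{rav20}. The former also used the high transitivity of alternating groups for a lower bound, an idea we reuse in Theorem~\ref{thm:compare}(b). \citet{pacini25} characterize the inputs that such networks separate. More recently, \citet{siegel26} obtained approximation rates for several universal equivariant models, and \citet{michaeli26} applied the universality theorem of ASEN to inputs with trivial stabilizer. Our subject is the comparison of models of bounded order, which need not be universal.

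\paragraph{Higher-Order Message Passing}
For $S_n$ acting on graphs, tensor networks correspond to levels of the Weisfeiler--Leman hierarchy \citep{maron19b,al21,gr22}. \citet{feng23} vary the length of stored tuples and the number of aggregated nodes separately. \citet{zhang24} and \citet{zhou24} analyze further variants through homomorphism counts and pursuit games. \citet{jiang26} prove a strict hierarchy for hypergraph networks without symmetry-breaking features. To our knowledge, neither a comparison criterion for arbitrary patterns nor the thresholds for general $G$-MLPs were known. The form of our criterion recalls the containment theorem for conjunctive queries \citep{cm77}.

\paragraph{Lower Bounds from Parity}
Our hard instances adapt the parity gadgets of \citet{cfi92}. Lemma~\ref{lem:graph} uses a version of the havens of \citet{st93}, whose pursuit game was applied to these gadgets by \citet{dr07}. Size lower bounds for symmetric computation are known for circuits under symmetric and alternating groups \citep{ad17,dw22}. Our bound for virtual nodes uses instead an abelian group built from a Reed--Solomon code. Its last step, which excludes sets of intermediate size, follows the width method of \citet{bw01}.

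\section{Method}

\subsection{General Method (ASEN)}

We view a $j$-tuple as a map $u:[j]\to[n]$. For $t\in[n]^m$ and $\alpha:[j]\to[m]$, we write $t\alpha$ for the $j$-tuple $t\circ\alpha$. The \emph{orbit hypergraph} of order $K$ of a group $G\le S_n$ is $\mc H=(A^{(1)},\dots,A^{(K)})$, where
\[
A^{(j)}_u=A^{(j)}_{u'}\iff u'\in Gu .
\]
Its automorphism group is the $K$-closure $G^{(K)}\ge G$, and $G$ is \emph{$K$-closed} if $G^{(K)}=G$ \citep{wielandt69}. Given an $S_n$-equivariant base model $h_\theta$, ASEN is the map $x\mapsto h_\theta(x,\mc H)$. It is $G^{(K)}$-equivariant. Every $G$-invariant hypergraph of order $K$ is an entrywise function of $\mc H$, so no such hypergraph is more informative.

Fix a continuous nonpolynomial activation $\sigma$. A \emph{$G$-MLP of order $k$} alternates $\sigma$, applied entrywise, with $G$-equivariant affine maps between spaces $\RR^{n^j\times c}$ with $1\le j\le k$. The depth and the numbers $c$ of channels are arbitrary. Unless stated otherwise, inputs and outputs are node features, that is, tensors of order $1$. The \emph{closure} of a family of networks is the set of maps that it approximates uniformly on every compact set. We write $\mc M_k(G)$ for the closure of the $G$-MLPs of order $k$.

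\subsection{Hypergraph Message Passing along a Pattern}

\begin{definition}
A \emph{pattern} of \emph{arity} $m$ is a family $F$ of proper subsets of $[m]$, called \emph{faces}, that contains all singletons and is closed under taking subsets. Its \emph{state order} $s(F)$ is the largest size of a face. A \emph{port} of length $j$ is a map $\alpha:[j]\to[m]$ whose image is a face, where $0\le j\le s(F)$. A \emph{type} is a pair $(K,F)$ with $2\le K\le m$.
\end{definition}

A network of type $(K,F)$ stores a vector $h(u)$ for each tuple $u$ of length at most $s(F)$. The empty tuple holds a global state. Initially the nodes hold the input and all other states are zero. A layer computes a message for each $t\in[n]^m$ and then updates each $j$-tuple $u$:
\begin{align}
M(t)&=\psi\Big(\big(A^{(K)}_{t\beta}\big)_{\beta:[K]\to[m]},\ \big(h(t\alpha)\big)_{\alpha\text{ port}}\Big),\label{eq:message}\\
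h^+(u)&=\phi_j\Big(h(u),\ \Big(\sum_{t:\,t\alpha=u}M(t)\Big)_{\alpha\text{ port of length }j}\Big).\label{eq:update}
\end{align}
The output consists of the final node states. As $K\ge2$, the labels in \eqref{eq:message} determine which entries of $t$ coincide. We write $\mc A_{K,F}(G)$ for the closure of these networks over all depths, all widths and all continuous $\psi,\phi_j$. Restricting $\psi$ and $\phi_j$ to MLPs gives the same closure, because MLPs with activation $\sigma$ approximate every continuous function uniformly on compact sets \citep{leshno93}.

Two families of patterns will recur.
\begin{itemize}
\item For $1\le s<m$, the pattern $D_{s,m}$ consists of all subsets of $[m]$ of size at most $s$. Thus $D_{1,m}$ describes ordinary hypergraph networks, and $D_{m-1,m}$ describes networks in the style of the folklore Weisfeiler--Leman test.
\item The pattern $P_k$, of arity $2k$, consists of all subsets of $\{1,\dots,k\}$ and all subsets of $\{k+1,\dots,2k\}$.
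\end{itemize}

\begin{definition}
Let $F,F'$ be patterns of arities $m,m'$. We say that $F'$ \emph{folds onto} $F$, and write $F\preceq F'$, if there is a map $\pi:[m']\to[m]$ such that each face of $F$ is contained in $\pi(f')$ for some face $f'$ of $F'$.
\end{definition}

\paragraph{Virtual Nodes}
A network may also run on any finite $G$-set $\Omega^+$ that contains $[n]$ as an invariant subset. It then uses the orbit hypergraph of $\Omega^+$. The added nodes start with state zero, and the output is read on $[n]$. The main example is $\Omega^+=[n]^k$, where $i$ is identified with $(i,\dots,i)$. The edge labels are then the entries of $A^{(2k)}$, and the usual MPNN layer is
\begin{equation}\label{eq:mpnn}
h^+(u)=\phi\Big(h(u),\sum_{v\in[n]^k}\psi\big(h(u),h(v),A^{(2k)}_{(u,v)}\big)\Big),\qquad u\in[n]^k .
\end{equation}
This is an ASEN with $K=2k$, and we write $\mc N_k(G)$ for its closure. In this notation, the simulation theorem of \citet{goel26} reads $\mc M_1(G)\subseteq\mc N_1(G)$.

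\section{Theoretical Results}

We begin by comparing all types (Theorem~\ref{thm:compare}). We then place equivariant MLPs in this comparison (Theorem~\ref{thm:equal}) and bound the cost of simulating them (Theorem~\ref{thm:cost}). Last, we treat inputs with distinct node features (Proposition~\ref{prop:distinct}). All proofs are in Appendix~\ref{app:proofs}.

\paragraph{Hypergraph Symmetry Breaking}
There are exactly two obstructions to simulation. One comes from the symmetry-breaking input and the other from the base model.

\begin{theorem}\label{thm:compare}
For types $(K,F)$ and $(K',F')$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\mc A_{K,F}(G)\subseteq\mc A_{K',F'}(G)$ for all $n$ and all $G\le S_n$;
\item[(ii)] this inclusion holds for all $n$ and all transitive $G\le S_n$;
\item[(iii)] $K\le K'$ and $F\preceq F'$.
\end{enumerate}
More precisely:
\begin{enumerate}
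\item[(a)] Under (iii), each layer of type $(K,F)$ is reproduced exactly by one layer of type $(K',F')$.
\item[(b)] Let $G$ be the alternating group of degree $n=K+1$. Some map in $\mc A_{K,F}(G)$ cannot be approximated using a $G$-invariant hypergraph of order less than $K$, whatever $S_n$-equivariant base model is used.
\item[(c)] Suppose that none of the patterns $F_1,\dots,F_r$ folds onto $F$. Then there are a transitive $2$-closed group $G$, a finite set of inputs, and a $\pm1$-valued target on this set with the following properties. A network of type $(2,F)$ computes the target exactly. Every network whose layers have patterns among $F_1,\dots,F_r$ has mean squared error at least $1$, whatever its depth, width and label orders.
\end{enumerate}
\end{theorem}

In part (c), the edge features already have exactly the automorphism group $G$, so the failure is not caused by a mismatch of symmetries. The error is at least that of the constant output $0$. Part (c) also shows that a mixture of finitely many patterns simulates $F$ for all groups only if one of them folds onto $F$. The lower bounds here and below remain valid if the sums in \eqref{eq:update} are replaced by arbitrary multiset aggregations, such as maxima or attention.

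\paragraph{Connections to Equivariant MLPs}
We now give the higher-order form of the simulation theorem, together with its converse.

\begin{theorem}\label{thm:equal}
For every $G\le S_n$ and every $k\ge1$,
\[
\mc M_k(G)=\mc N_k(G)=\mc A_{2k,P_k}(G).
\]
The same holds for inputs and outputs that are tensors of any orders from $1$ to $k$.
\end{theorem}

The inclusion $\mc M_k(G)\subseteq\mc N_k(G)$ is the argument of \citet{goel26} applied to $[n]^k$. The equality makes Theorem~\ref{thm:compare} applicable to $G$-MLPs in both directions. For a pattern $F$ of arity $m$, let $\sep(F)$ be the largest $r\ge0$ for which $[m]$ has two disjoint $r$-element subsets such that no face meets both.

\begin{corollary}\label{cor:thresholds}
Let $(K,F)$ be a type of arity $m$, and let $k\ge1$.
\begin{enumerate}
\item[(a)] $\mc M_k(G)\subseteq\mc A_{K,F}(G)$ for all permutation groups $G$ if and only if $K\ge2k$ and $F$ has two disjoint faces of size $k$.
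\item[(b)] $\mc A_{K,F}(G)\subseteq\mc M_k(G)$ for all permutation groups $G$ if and only if $k\ge m-\sep(F)$.
\end{enumerate}
\end{corollary}

The network \eqref{eq:mpnn} stores $n^k$ states. One might try to store fewer by letting the arity grow with $n$, or by tailoring virtual nodes to the group and the target. The next theorem limits both approaches.

\begin{theorem}\label{thm:cost}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] For infinitely many $n$ there is a $2$-closed group $G\le S_n$ such that every type with $s(F)<k$ and $\mc M_k(G)\subseteq\mc A_{K,F}(G)$ has arity at least $n/2^{k+1}$. Conversely, for every $G\le S_n$, the class $\mc A_{n,D_{1,n}}(G)$ contains all continuous $G$-equivariant maps.
\item[(b)] Let $m\ge2$ and $n\ge8k^2(m+1)^2$. There are $G\le S_n$, a map $f\in\mc M_k(G)$ and a finite set of inputs with the following property. If a network of type $(m,D_{1,m})$ on a $G$-set $\Omega^+\supseteq[n]$ approximates $f$ on these inputs with uniform error less than $1$, then
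\[
|\Omega^+|\ge\Big(\frac{n}{8k(m+1)}\Big)^k .
\]
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:equal}, $n^k$ nodes and $m=2$ always suffice. So the worst-case number of nodes is $\Theta(n^k)$ for fixed $k$ and $m$. Hyperedges of size $n^{o(1)}$ do not lower the exponent.

\paragraph{Universality Results}
The pattern matters only when node features can repeat, as they do in token sequences. The following extends to hypergraphs the known principle that message passing with unique node features is universal \citep{loukas20}.

\begin{proposition}\label{prop:distinct}
Let $\mc D\subseteq\RR^{n\times c}$ be a nonempty compact $S_n$-invariant set of inputs, each with pairwise distinct rows. For every type $(K,F)$, the uniform limits on $\mc D$ of networks of this type are exactly the continuous $G^{(K)}$-equivariant maps. In particular, these networks are universal for $G$ on $\mc D$ if and only if $G$ is $K$-closed.
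\end{proposition}

\section{Examples}

\paragraph{Choosing a Base Model}
Table~\ref{tab:types} evaluates Corollary~\ref{cor:thresholds} for several patterns. For the ring pattern, whose maximal faces are the edges of an $m$-cycle, we have $\sep(F)=\lfloor m/2\rfloor-1$. Theorem~\ref{thm:compare} also compares base models directly. For instance, $D_{s,m}\preceq D_{s',m'}$ holds exactly when $s\le s'$ and $m\le m'$, so neither parameter can compensate for the other.

\begin{table}[ht]
\centering
\caption{Simulations that hold for all groups, when $K$ equals the arity of the pattern.}
\label{tab:types}
\medskip
\begin{tabular}{lcc}
\toprule
Pattern & Largest $k$ with $\mc M_k\subseteq\mc A_{K,F}$ & Smallest $k$ with $\mc A_{K,F}\subseteq\mc M_k$\\
\midrule
Node states, $D_{1,m}$ & $1$ & $\lceil m/2\rceil$\\
Ring of length $m\ge4$ & $2$ & $\lceil m/2\rceil+1$\\
$D_{s,m}$ with $s\ge2$ & $\min(s,\lfloor m/2\rfloor)$ & $m$\\
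$P_\ell$ & $\ell$ & $\ell$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{A Parity Task on a Cycle}
Take a cycle of even length $N\ge4$. Replace each vertex by four nodes, one for each assignment of bits to its two edges. Flipping the bits of edges gives a $2$-closed action of $\FF_2^N$ on $n=4N$ nodes. At each vertex, the input marks either the even or the odd assignments. The target is the parity of the number of vertices where the odd ones are marked. A $G$-MLP of order $2$ approximates this target, by Lemma~\ref{lem:compute}(b) with the pairs $(j,N+1-j)$. By Lemma~\ref{lem:graph}(b) with $\cl(B)=B$, every network with node states and arity below $N$ is uncorrelated with it. For $N=4$, this separates order $2$ from ASEN with $K=2$ and an MPNN base on only $16$ nodes.

\section{Conclusion and Future Directions}

We have determined how ASEN relates to equivariant MLPs at every order. Order $k$ corresponds exactly to a symmetry-breaking input of order $2k$ with messages between $k$-tuples. Neither the order of the input, nor the length of the tuples, nor the exponent in the number $n^k$ of states can be reduced in general. The first two facts are instances of a single folding criterion for message-passing patterns.

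Our lower bounds concern the worst case over groups, and it would be useful to know which patterns become equivalent for primitive groups. The inclusion $\mc N_k(G)\subseteq\mc M_k(G)$ comes without a bound on the width, which a quantitative comparison should supply. Finally, the groups in Theorem~\ref{thm:compare}(c) have exponential degree, and we do not know the least degree at which two given patterns differ.

\appendix

\section{Additional Details of the Parity Construction}\label{app:parity}

Let $V=[N]$ and let $W$ be a finite vector space over $\FF_2$. A \emph{parity system} consists of subspaces $U_v\le W$ that span $W$, and vectors $z_v\in U_v$ with $\sum_{v\in V}z_v=0$. We identify subsets of $V$ with vectors in $\FF_2^V$, so that $+$ is symmetric difference, and put $z(S)=\sum_{v\in S}z_v$.

The nodes are the pairs $(v,\omega)$ with $\omega$ in the dual space $U_v^*$. Those with first entry $v$ form the \emph{fiber} of $v$. The additive group $G_0=W^*$ acts faithfully by $g(v,\omega)=(v,\omega+g|_{U_v})$, and its orbits are the fibers. For $\varepsilon\in\FF_2^V$, define the input
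\[
x^\varepsilon_{(v,\omega)}=v\cdot(-1)^{\omega(z_v)+\varepsilon_v}.
\]
Its absolute value identifies the fiber. We allow further nodes, forming any finite $G_0$-set, with input $0$. For $g\in G_0$ we have
\begin{equation}\label{eq:shift}
gx^\varepsilon=x^{\varepsilon+(g(z_v))_{v\in V}}.
\end{equation}
Let $\chi_S(\varepsilon)=(-1)^{\sum_{v\in S}\varepsilon_v}$. The \emph{parity target} has the value $\chi_V(\varepsilon)$ at every node on input $x^\varepsilon$.

For a tuple $u$ of nodes, let $U(u)\le W$ be the annihilator of its stabilizer in $G_0$. Then $U((v,\omega))=U_v$, $U(u)=\sum_iU(u_i)$, and $|U(u)|=|G_0u|$. For the empty tuple, $U(\varnothing)=0$.

\paragraph{Computing the Target}
For $b\in V^j$, let $o_b=((b_1,0),\dots,(b_j,0))$. If $z(S)\in U(o_b)$, define a feature of $j$-tuples by
\[
Y_{b,S}(go_b)=(-1)^{g(z(S))}\chi_S(\varepsilon)\quad(g\in G_0),\qquad Y_{b,S}=0\text{ outside }G_0o_b .
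\]
The condition on $S$ makes this well defined. The feature $Y_{(v),\{v\}}$ is the sign of the input on the fiber of $v$ and is zero elsewhere, so it is a pointwise function of the input. The feature $Y_{\varnothing,V}$ equals $\chi_V$, and one layer copies it to all nodes. There are finitely many inputs $x^\varepsilon$, so we only need to prescribe $\psi$ and $\phi_j$ on finite sets, from which they extend continuously. Our updates always keep all earlier features.

\begin{lemma}\label{lem:compute}
\begin{enumerate}
\item[(a)] Let $F$ have arity $m$, let $b\in V^m$, and let $\alpha_0,\dots,\alpha_r$ be ports, not necessarily distinct. Suppose that the states contain $Y_{b\alpha_i,S_i}$ for $1\le i\le r$, and that $S=S_1+\dots+S_r$ satisfies $z(S)\in U(o_{b\alpha_0})$. If the arguments of $\psi$ determine whether $t\in G_0o_b$, then one layer computes $Y_{b\alpha_0,S}$.
\item[(b)] Suppose that $V$ is partitioned into $k$-tuples $b^1,\dots,b^\ell$, and let $S_j$ be the union of the first $j$ of them. If $z(S_j)\in U(o_{b^j})$ for all $j$, then a network of type $(2k,P_k)$ for $G_0$ computes the parity target.
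\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $M(t)=\prod_{i=1}^rY_{b\alpha_i,S_i}(t\alpha_i)$ for $t\in G_0o_b$, and $M(t)=0$ otherwise. For $t=go_b$ we get
\[
M(t)=(-1)^{g(z(S))}\chi_S(\varepsilon)=Y_{b\alpha_0,S}(t\alpha_0).
\]
The equivariant map $t\mapsto t\alpha_0$ sends $G_0o_b$ onto $G_0o_{b\alpha_0}$, and all its preimages have the same size. The sum at port $\alpha_0$ is therefore a fixed positive multiple of $Y_{b\alpha_0,S}$.

(b) The label $A^{(2k)}_t$ determines the orbit of $t$, so part (a) applies. With $b=(b^1,b^1)$, the features $Y_{(v),\{v\}}$ for $v$ in $b^1$ give $Y_{b^1,S_1}$. With $b=(b^j,b^{j+1})$, the feature $Y_{b^j,S_j}$ and the features $Y_{(v),\{v\}}$ for $v$ in $b^{j+1}$ give $Y_{b^{j+1},S_{j+1}}$. Finally, since $z(V)=0$, the feature $Y_{b^\ell,V}$ gives $Y_{\varnothing,V}$.
\end{proof}

\paragraph{Excluding the Target}
Every vector-valued function of $\varepsilon$ has a unique expansion in the characters $\chi_S$. Its \emph{spectrum} is the collection of sets $S$ with nonzero coefficient.

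\begin{lemma}\label{lem:spectrum}
Consider a network with $G_0$-invariant labels, whose layers may have different patterns. Suppose that a subspace $L(u)\le\FF_2^V$ is given for each tuple $u$ that carries a state, such that:
\begin{enumerate}
\item[(L1)] $\{v\}\in L(y)$ for every node $y$ in the fiber of $v$;
\item[(L2)] for every layer, every tuple $t$ indexing one of its messages, and every port $\alpha_0$,
\[
S\in\sum_{\alpha\text{ port}}L(t\alpha)\ \text{ and }\ z(S)\in U(t\alpha_0)\quad\Longrightarrow\quad S\in L(t\alpha_0);
\]
\item[(L3)] $V\notin L(y)$ for every node $y$.
\end{enumerate}
Then, at every node, the mean squared error on the parity target over uniform $\varepsilon$ is at least $1$. This remains true for arbitrary multiset aggregations.
\end{lemma}

\begin{proof}
We use two facts. First, a function has spectrum inside a subspace $L$ exactly when it is invariant under translation by $L^\perp$. Hence any function of features with spectra in $L_1,\dots,L_r$ has spectrum in $L_1+\dots+L_r$.

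Second, every $S$ in the spectrum of a $G_0$-equivariant feature at $u$ satisfies $z(S)\in U(u)$. Indeed, if $g$ fixes $u$, the feature has the same value at $u$ on $x^\varepsilon$ and on $gx^\varepsilon$. By \eqref{eq:shift}, this substitution multiplies the coefficient of $\chi_S$ by $(-1)^{g(z(S))}$, so $g(z(S))=0$.

We show by induction over the layers that $h(u)$ has spectrum in $L(u)$. Initially this holds by (L1). Assume that it holds before some layer. The labels do not depend on $\varepsilon$, so by the first fact $M(t)$ has spectrum in $\sum_\alpha L(t\alpha)$. Let $S$ lie in the spectrum of $\sum_{t:\,t\alpha_0=u}M(t)$. By linearity, $S$ lies in the spectrum of one summand. The sum is an equivariant feature at $u$, so $z(S)\in U(u)$ by the second fact. Now (L2) gives $S\in L(u)$. All arguments of $\phi_j$ thus have spectrum in $L(u)$, and so does $h^+(u)$.

By (L3), the output $\eta(\varepsilon)$ at any node is orthogonal to $\chi_V$. Therefore $\mathbb E(\eta-\chi_V)^2=\mathbb E\eta^2+1\ge1$.

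Finally, the messages take finitely many values on the inputs $x^\varepsilon$. The sum of their one-hot encodings determines their multiset, so sums reproduce any other aggregation on these inputs.
\end{proof}

\paragraph{Systems from Graphs}
Let $(V,E)$ be a simple graph with a connected spanning subgraph $\Gamma$. Take $W=\FF_2^E$. Let $U_v$ be spanned by the edges of $E$ at $v$, and let $z_v$ be the sum of the edges of $\Gamma$ at $v$. We call this the parity system of $(E,\Gamma)$. A node in the fiber of $v$ assigns a bit to each edge at $v$, and $z(S)$ is the sum of the edges of $\Gamma$ that leave $S$.

\begin{lemma}\label{lem:graph}
Consider the parity system of $(E,\Gamma)$, with no further nodes.
\begin{enumerate}
\item[(a)] The group $G_0$ is $2$-closed. Whether $t\in G_0o_b$ is determined by the $G_0$-orbits of the pairs of entries of $t$.
\item[(b)] Let $F_1,\dots,F_r$ have state order at most $s$. Suppose that for each $B\subseteq V$ with $|B|\le s$ there is a set $\cl(B)\supseteq B$ whose complement induces a connected subgraph of $\Gamma$. Suppose also that
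\begin{equation}\label{eq:haven}
\bigcup_{f'\in F_i}\cl(b(f'))\ne V
\end{equation}
for every $i$ and every $b\in V^{m_i}$, where $m_i$ is the arity of $F_i$. Then the conclusion of Lemma~\ref{lem:spectrum} holds for all networks with these patterns and $G_0$-invariant labels.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A tuple lies in $G_0o_b$ exactly when its entries lie in the fibers given by $b$ and any two entries agree on their common edges. These are conditions on orbits of pairs.

Now let a permutation preserve every orbit on pairs. It preserves each fiber and the differences within it, so it acts on the fiber of $v$ as translation by some $a_v\in U_v^*$. On the pair $o_{(v,v')}$ it agrees with an element of $G_0$, so $a_v$ and $a_{v'}$ agree on any common edge. Hence the $a_v$ are restrictions of one element of $G_0$.

(b) Let $B(u)\subseteq V$ index the fibers visited by $u$, and let $L(u)$ consist of all subsets of $\cl(B(u))$. Condition (L1) is clear, and (L3) follows from \eqref{eq:haven} with $b$ constant.

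For (L2), let $b$ list the fibers of the entries of $t$, and put $B=B(t\alpha_0)$. Choose $v^*$ outside the union in \eqref{eq:haven}. If $S\in\sum_\alpha L(t\alpha)$, then $v^*\notin S$. If also $z(S)\in U(t\alpha_0)$, then every edge of $\Gamma$ leaving $S$ has an end in $B$. The set $V\setminus\cl(B)$ is connected, avoids $B$ and contains $v^*$. It is therefore disjoint from $S$, which means $S\in L(t\alpha_0)$.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:compare}}]
Part (a) gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is immediate. Parts (b) and (c) give (ii)$\Rightarrow$(iii), since their groups are transitive and $\mc A_{2,F}(G)\subseteq\mc A_{K,F}(G)$ by (a).

\medskip\noindent(a) Let $\pi:[m']\to[m]$ witness $F\preceq F'$. It is onto, because all singletons are faces of $F$, and we have $s(F)\le s(F')$. The map $t\mapsto t\pi$ is thus a bijection from $[n]^m$ to the tuples $t'\in[n]^{m'}$ that are constant on each set $\pi^{-1}(i)$. The labels of $t'$ determine whether it has this form.

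For each port $\alpha$ of $F$, choose $f'\in F'$ such that $\pi(f')$ contains the image of $\alpha$. Then choose a port $\alpha'$ with image in $f'$ and $\pi\alpha'=\alpha$. For each $\beta:[K]\to[m]$, choose $\beta':[K']\to[m']$ such that $\pi\beta'$ restricts to $\beta$ on $[K]$. If $t'=t\pi$, then $h(t'\alpha')=h(t\alpha)$, and $A^{(K')}_{t'\beta'}$ determines $A^{(K)}_{t\beta}$.

We may therefore define a message of type $(K',F')$ by $M'(t\pi)=M(t)$, with $M'=0$ on all other tuples. The labels take finitely many values, so a continuous function realizes $M'$. For every $u$ and $\alpha$,
\[
\sum_{t':\,t'\alpha'=u}M'(t')=\sum_{t:\,t\alpha=u}M(t).
\]
Applying $\phi_j$ to these sums reproduces the layer.

\medskip\noindent(b) The alternating group $G$ of degree $n=K+1$ is $(K-1)$-transitive. Every $G$-invariant hypergraph of order less than $K$ is therefore $S_n$-invariant. The resulting ASENs, and their limits, are $S_n$-equivariant.

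Let $O$ be the $G$-orbit of $(1,\dots,K)$, and take the message
\[
M(t)=n^{K-m}\,\mathbf 1[(t_1,\dots,t_K)\in O]\prod_{i=1}^Kx_{t_i}^{\,i}.
\]
Its sum at the empty port is $\sum_{u\in O}\prod_ix_{u_i}^{\,i}$. This polynomial contains exactly half of the $n!$ distinct monomials in one $S_n$-orbit, so it is not symmetric. Copying it to all nodes gives a map in $\mc A_{K,F}(G)$ that is not $S_n$-equivariant.

\medskip\noindent(c) Let $m$ be the arity of $F$, and let $m'$ be the largest arity among the $F_i$.

\emph{The instance.} Let $\Gamma$ consist of a clique on $[m]$, whose vertices we call \emph{hubs}, together with $m'+1$ \emph{satellites} for each maximal face $f$ of $F$. Each satellite of $f$ is adjacent exactly to the hubs in $f$. Number the vertices as $V=[N]$, let $E$ be the edge set of the complete graph on $V$, and take the parity system of $(E,\Gamma)$.

The cyclic shift of $V$ permutes $E$. It therefore permutes the nodes and normalizes $G_0$. Let $G$ be generated by $G_0$ and this shift. Then $G$ is transitive, and the elements of $G$ that preserve any one fiber are exactly those of $G_0$. Consequently, two nonempty tuples with the same sequence of fibers lie in the same $G$-orbit only if they lie in the same $G_0$-orbit.

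A permutation in $G^{(2)}$ preserves the difference modulo $N$ of the fibers of any two nodes. After composing it with a shift, we may assume that it preserves every fiber. It then preserves the $G_0$-orbits on pairs, so it lies in $G_0$ by Lemma~\ref{lem:graph}(a). Thus $G$ is $2$-closed.

\emph{Type $(2,F)$ computes the target.} The inputs at the entries of $t$ determine their fibers. Together with the edge labels, they determine the $G_0$-orbits of all pairs of entries. By Lemma~\ref{lem:graph}(a), we may apply Lemma~\ref{lem:compute}(a) with any $b\in V^m$.

Let $e=(1,\dots,m)$ be the tuple of hubs. For a maximal face $f$, let $\alpha_f$ be a port enumerating $f$. Let $v$ be a satellite of $f$. As $f\ne[m]$, we can choose $i\notin f$ and form $b$ from $e$ by replacing its $i$-th entry with $v$. Then $b\alpha_f=e\alpha_f$, and $z_v\in U(o_{e\alpha_f})$ because all neighbors of $v$ lie in $f$. Reading $Y_{(v),\{v\}}$ at position $i$, we obtain $Y_{e\alpha_f,\{v\}}$.

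After doing this for all satellites, take $b=e$. Multiply these features with the features $Y_{(i),\{i\}}$ of the hubs. The corresponding singletons sum to $V$, and $z(V)=0$. So we obtain $Y_{\varnothing,V}$, and hence the parity target.

\emph{The patterns $F_i$ fail.} Let $s=\max_is(F_i)$. We have $s<m$, since a face of size at least $m$ could be mapped onto $[m]$, which would give a fold. For $|B|\le s$, put
\[
\cl(B)=B\cup\{\text{satellites of maximal faces }f\subseteq B\}.
\]
The hubs outside $B$ form a nonempty clique, and every satellite outside $\cl(B)$ has a neighbor in this clique. So $V\setminus\cl(B)$ is connected.

To check \eqref{eq:haven}, let $b\in V^{m_i}$. Define $\pi(j)=b_j$ if $b_j$ is a hub, and $\pi(j)=1$ otherwise. Since $F\not\preceq F_i$, some maximal face $f$ of $F$ is contained in no $\pi(f')$ with $f'\in F_i$. All hubs in $b(f')$ belong to $\pi(f')$, so $f$ is contained in no $b(f')$ either. One of the $m'+1$ satellites of $f$ is not an entry of $b$. This satellite lies outside the union in \eqref{eq:haven}. The orbit labels of $G$ are $G_0$-invariant, so Lemma~\ref{lem:graph}(b) completes the proof.
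\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:equal}}]
Embed $[n]^j$ in $[n]^k$ by repeating the last entry, and extend tensors by zero. The MPNN \eqref{eq:mpnn} receives its input and returns its output through these embeddings. We prove three inclusions.

\emph{$\mc M_k(G)\subseteq\mc N_k(G)$.} Extend the weights and biases of each affine map by zero, so that all layers have order $k$. Entries outside the embedded copies are ignored by the next layer. Each affine map now has the form
\[
(Th)(u)=\sum_{v\in[n]^k}\big(C(u,v)h(v)+n^{-k}d(u)\big).
\]
Equivariance means that $C(gu,gv)=C(u,v)$ and $d(gu)=d(u)$ for all $g\in G$. Each summand is thus a function of $h(v)$ and $A^{(2k)}_{(u,v)}$. So $T$ and $\sigma\circ T$ are layers of the form \eqref{eq:mpnn}.

\emph{$\mc N_k(G)\subseteq\mc A_{2k,P_k}(G)$.} The layer \eqref{eq:mpnn} is the case of \eqref{eq:message}--\eqref{eq:update} that reads the two halves of $t=(u,v)$ and updates the first half. The labels determine whether $u$ is an embedded $j$-tuple. So one layer transfers a tensor between $j$-tuples and their embedded copies, in either direction, using the ports $(1,\dots,j)$ and $(1,\dots,k)$. This handles the input and the output.

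\emph{$\mc A_{2k,P_k}(G)\subseteq\mc M_k(G)$.} The closure of the $G$-MLPs of order $k$ is closed under composition. It contains every map that applies one continuous function to the channels at each tuple, since a shared MLP approximates that function. It therefore suffices to approximate each layer by compositions of such pointwise maps and equivariant linear maps.

Collect the states in the order-$k$ tensor
\[
H(u)=\big(h(u\alpha)\big)_{\alpha:[j]\to[k],\ 0\le j\le k},\qquad u\in[n]^k .
\]
The initial $H$ is an equivariant linear image of the input, and the output is an equivariant linear image of the final $H$. For $(u,v)$ in a $G$-orbit $O\subseteq[n]^{2k}$, we have $M(u,v)=\psi_O(H(u),H(v))$ with $\psi_O$ continuous. On a compact set, polynomials approximate $\psi_O$. So we may assume that each of its coordinates has the form $\sum_l\lambda_{O,l}(H(u))\,\mu_{O,l}(H(v))$, a finite sum with continuous factors. In that coordinate,
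\[
M_1(u):=\sum_vM(u,v)=\sum_{O,l}\lambda_{O,l}(H(u))\sum_{v:\,(u,v)\in O}\mu_{O,l}(H(v)).
\]
The inner sum is an equivariant linear image of a pointwise function of $H$. The remaining operations are pointwise. We obtain $M_2(v):=\sum_uM(u,v)$ in the same way, keeping $H$ in separate channels.

For a port $\alpha'$ with image in the first half of $[2k]$,
\[
\sum_{t:\,t\alpha'=u\alpha}M(t)=\sum_{u':\,u'\alpha'=u\alpha}M_1(u').
\]
As a tensor indexed by $u$, this is an equivariant linear image of $M_1$. Ports in the second half use $M_2$ instead. By \eqref{eq:update}, the next tensor $H^+$ is a pointwise function of $H$ and these images.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:thresholds}}]
By Theorem~\ref{thm:equal}, we may apply Theorem~\ref{thm:compare} with the type $(2k,P_k)$.

(a) The condition is $2k\le K$ and $P_k\preceq F$. Given a fold $\pi:[m]\to[2k]$, each half of $[2k]$ is the bijective image of a face of size $k$. These two faces are disjoint because their images are. Conversely, mapping two disjoint faces of size $k$ onto the two halves, and the other elements arbitrarily, gives a fold.

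(b) We have $F\preceq P_k$ exactly when there are $I,J\subseteq[m]$ of size at most $k$ such that each face lies in $I$ or in $J$. Equivalently, the complements of $I$ and $J$ have size at least $m-k$, and no face meets both. Such complements are disjoint, since singletons are faces. So they exist exactly when $\sep(F)\ge m-k$. In that case $K\le m\le|I|+|J|\le2k$ holds as well.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cost}}]
(a) For $\ell\ge2$, arrange $k\ell$ vertices in $k$ rows and $\ell$ columns. Let $\Gamma$ be the graph in which each row is a path and each column is a clique. Take $E=E(\Gamma)$ and $G=G_0$, which is $2$-closed by Lemma~\ref{lem:graph}(a). All degrees are at most $k+1$, so $k\ell\le n\le2^{k+1}k\ell$.

Every edge leaving the first $j$ columns has an end in column $j$. By Lemma~\ref{lem:compute}(b) and Theorem~\ref{thm:equal}, some map in $\mc M_k(G)$ agrees with the parity target.

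Deleting fewer than $k$ vertices leaves one row intact, and each remaining vertex lies in this row or is adjacent to it. The graph therefore stays connected. If $s(F)<k$ and $F$ has arity less than $k\ell$, then Lemma~\ref{lem:graph}(b) applies with $\cl(B)=B$, and the target cannot be approximated. So the arity is at least $k\ell\ge n/2^{k+1}$.

For the converse, let $f$ be continuous and $G$-equivariant. For $t=(g(1),\dots,g(n))$ with $g\in G$, put $M(t)=f(x_{t_1},\dots,x_{t_n})$. Put $M(t)=0$ for all other $t$. On the former tuples, equivariance gives $M(t)_j=f(x)_{t_j}$. Hence
\[
f(x)_i=\frac1{|G|}\sum_{j=1}^n\ \sum_{t:\,t_j=i}M(t)_j ,
\]
which is one layer of type $(n,D_{1,n})$.

\medskip\noindent(b) \emph{The group.} Put $N=k(m+1)$, and let $q$ be the power of $2$ with $n/(8N)<q\le n/(4N)$. Since $n\ge8N^2$, we have $q>N$. Choose distinct $a_1,\dots,a_N\in\FF_q$ and put $\gamma_v=(1,a_v,\dots,a_v^{k-1})$. Any $k$ of these vectors form a basis of $\FF_q^k$.

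Let $E$ be the edge set of the path $1,\dots,N$. Let $E(v)$ be the set of edges at $v$, and let $\delta_v\in\FF_2^E$ be their sum. Define the $\FF_2$-spaces
\[
W=\FF_q^k\oplus\FF_2^E,\qquad U_v=\FF_q\gamma_v\oplus\FF_2^{E(v)}.
\]
The fibers contain at most $4qN\le n$ nodes. Add fixed nodes to reach exactly $n$, and let $G=G_0$.

\emph{The target.} Let $\Lambda=\{\lambda\in\FF_q^N:\sum_v\lambda_v\gamma_v=0\}$. Each $\lambda\in\Lambda$ gives a parity system with $z_v=(\lambda_v\gamma_v,\delta_v)$. All these systems have the same nodes and the same group.

Split the path into blocks $b^1,\dots,b^{m+1}$ of $k$ consecutive vertices. The space $U(o_{b^j})$ contains all of $\FF_q^k$, and it contains the edge leaving the first $j$ blocks if there is one. So Lemma~\ref{lem:compute}(b) applies for every $\lambda$. Run the resulting networks in parallel, with one output channel for each $\lambda$. By Theorem~\ref{thm:equal}, this defines a map $f\in\mc M_k(G)$. Our finite set consists of the inputs $x^\varepsilon$ of all these systems.

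\emph{A hard channel.} Suppose that $|\Omega^+|<q^k$, and put $R=\bigcup_{y\in\Omega^+}U(y)$. As $G$ is abelian, $U(y)$ depends only on the orbit of $y$. It has the same size as that orbit, so $|R|\le|\Omega^+|<q^k$.

Call $S\subseteq V$ \emph{intermediate} if $k\le|S|\le N-k$. Choose $\lambda\in\Lambda$ uniformly at random. For intermediate $S$, the vectors $\gamma_v$ span $\FF_q^k$ both for $v\in S$ and for $v\notin S$. The linear map $\lambda\mapsto\sum_{v\in S}\lambda_v\gamma_v$ thus sends $\Lambda$ onto $\FF_q^k$. So the first component of $z(S)$ is uniformly distributed.

The second component of $z(S)$ is the cut of $S$ in the path. It does not depend on $\lambda$, and it determines $S$ up to complementation. Moreover, $z(S)=z(V\setminus S)$. Hence, for each fixed $w\in R$, the probability that $z(S)=w$ for some intermediate $S$ is at most $q^{-k}$. By the union bound over $R$, we can fix $\lambda$ such that
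\begin{equation}\label{eq:gap}
z(S)\in R\ \text{ and }\ |S|\le N-k=km\quad\Longrightarrow\quad|S|<k .
\end{equation}

For $u$ a node or the empty tuple, we have $U(u)\subseteq R$. Put
\[
L(u)=\{S:\ |S|<k,\ z(S)\in U(u)\}.
\]
A sum of two members has size less than $2k\le km$, so $L(u)$ is a subspace by \eqref{eq:gap}. We have $L(\varnothing)=\{\varnothing\}$, since every nonempty proper subset of a path has a nonempty cut. Conditions (L1) and (L3) hold because $1<k\le N$.

The ports of $D_{1,m}$ are the empty port and the $m$ singletons. Every $S\in\sum_\alpha L(t\alpha)$ therefore has size less than $km$, and \eqref{eq:gap} gives (L2). By Lemma~\ref{lem:spectrum}, every network of type $(m,D_{1,m})$ on $\Omega^+$ has error at least $1$ in channel $\lambda$ on one of the inputs. Error less than $1$ thus requires $|\Omega^+|\ge q^k>(n/(8N))^k$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:distinct}}]
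All networks of type $(K,F)$ are continuous and $G^{(K)}$-equivariant, and so are their uniform limits.

For the converse, regard a scalar output as a function of $(i,x)\in[n]\times\mc D$. These functions form an algebra containing the constants, because networks can be run in parallel and combined by the last update. By the Stone--Weierstrass theorem, its closure consists of all continuous functions that agree on any two points the algebra does not separate.

Suppose that $(i,x)$ and $(i',x')$ are not separated. Then $x_i=x'_{i'}$. For every $G$-orbit $O\subseteq[n]^K$ and every continuous $\eta$, a network computes $\sum_{u\in O}\eta(x_{u_1},\dots,x_{u_K})$ at all nodes, as in the proof of Theorem~\ref{thm:compare}(b). Consequently,
\[
\{(x_{u_1},\dots,x_{u_K}):u\in O\}=\{(x'_{u_1},\dots,x'_{u_K}):u\in O\}\qquad\text{for every }O.
\]
The orbits of constant tuples show that $x$ and $x'$ have the same rows. So $x'=\tau x$ for a unique $\tau\in S_n$. As the rows are distinct, the displayed equalities give $\tau O=O$ for every $O$, and $x_i=x'_{i'}$ gives $i'=\tau(i)$. Thus $\tau\in G^{(K)}$, and each channel of a continuous $G^{(K)}$-equivariant map agrees on the two points. Every such map is therefore a uniform limit of networks.

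If $G=G^{(K)}$, this is universality for $G$. Otherwise, take $\tau\in G^{(K)}\setminus G$ and $x\in\mc D$. Since the rows of $x$ are distinct, $\tau x\notin Gx$. The distance to $Gx$, copied to all nodes, is then continuous and $G$-equivariant but not $G^{(K)}$-equivariant.
\end{proof}

\end{document}
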